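# A Sharp Threshold for Compressing the Highly Adaptive Lasso Basis under an $L_1$ Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—With $d$ binary covariates, the highly adaptive lasso searches over up to $2^d$ indicator basis functions. We determine how far this number can be reduced when the basis functions are bounded by one and chosen without the outcomes, and the $L_1$ bound on the coefficients is $n^{o(1)}$ at sample size $n$. Suppose that the outcome and the variation norm are bounded and that $d^{1+a}\le n=e^{o(d)}$ for some $a>0$. Then $(5/4+o(1))^d$ random parity functions retain the $(d/n)^{1/4}$ error guarantee of the full basis under every covariate distribution. At any base below $5/4$, every such dictionary has worst-case error at least $n^{-o(1)}$, even for independent covariates with a known distribution. Subsets of the original basis fail in this way at every base below $2$. We find the critical base for any fixed number of ordered levels, and show that no finite base suffices for continuous covariates. Below the critical base, we obtain the exact exponent relating the best uniform approximation error to a growing, subexponential $L_1$ bound.**

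## I. Introduction

Many procedures for prediction and causal inference need an estimate of a conditional mean that remains accurate when there are many covariates. Benkeser and van der Laan [1] proposed the highly adaptive lasso (HAL) for this purpose. They showed that least squares over functions of bounded variation norm converges faster than $n^{-1/4}$ in every fixed dimension $d$, and implemented the method as a lasso on up to $n(2^d-1)$ indicator functions. In their Section VII they observe that the empirical risk need only be minimized approximately. They suggest that a much smaller basis, organized by interaction order and covariate quantiles, might therefore be enough.

In fixed dimension, the rate has since been improved to $n^{-1/3}$ up to logarithms [2], [3]. Munch et al. [4] obtain this rate with knots at the observations under a smoothness condition, and again ask how far the basis can be reduced. Recent proposals use principal components [5], clustering of knots [6], or removal of high-order interactions under a decay condition [7]. These works do not determine how the size of the basis must grow with $d$ when only the variation norm is bounded.

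For binary covariates, the basis functions are the conjunctions studied in learning theory. A linear space that approximates them uniformly to constant accuracy can have dimension $2^{\tilde O(\sqrt d)}$ [8], and this is nearly optimal [9]. An outcome-adaptive algorithm learns conjunctions agnostically in time $2^{\tilde O(d^{1/3})}$ [10]. The learning guarantees in [8], [10] use samples of superpolynomial size, whereas HAL needs few observations because its coefficients have small $L_1$ norm. Trade-offs between that norm and polynomial degree are studied in [11].

In this work, we optimize over all dictionaries of functions bounded by one. For covariates with $p+1$ ordered levels, the full indicator basis has $(p+1)^d$ elements. We show that the base $p+1$ can be replaced by any number above $b_p^*$, where
$$b_0^*=1,\qquad b_p^*=b_{p-1}^*+\frac1{4b_{p-1}^*}.\tag{1}$$
Thus $b_1^*=5/4$, $b_2^*=29/20$, and $b_p^*\sim\sqrt{p/2}$. The $L_1$ bound is unchanged, and the approximation error is exponentially small in $d$. At any base below $b_p^*$, accuracy $\epsilon\ge e^{-o(d)}$ requires the bound to grow like a power of $1/\epsilon$, even if the dictionary is adapted to the covariate distribution. For uniform approximation we identify that power exactly.

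Our construction borrows two ideas. The first comes from lossy population recovery, where a bounded unbiased estimator exists when at most half of the coordinates are erased [12]. The use of tangent circles beyond that point, and the resulting exponent, come from [13]–[15]. The second idea is soft covering, which simulates a channel with a random codebook (see [16]). Indeed, $\log(5/4)$ is the classical capacity of the Z-channel with crossover probability $1/2$. Our contributions are the use of these ideas to compress the HAL basis, the construction for ordered levels, and the proof that no other bounded dictionary has a better base or exponent.

Section II sets up the problem. Section III constructs the dictionary, and Section IV illustrates it. Section V proves the lower bounds. Section VI derives rates of convergence, and Section VII treats continuous covariates and very small dictionaries. Section VIII discusses the scope of the results.

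## II. Theoretical Framework

### A. Functions on a grid with finite variation norm

We observe $n$ independent copies of $(X,Y)\sim P_0$, where $|Y|\le1$ and $X\in\mathcal X=\{0,\dots,p\}^d$. The levels may be ordinal categories or quantile bins. The integer $p\ge1$ is fixed, and constants may depend on it.

For $u\in\mathcal X$, let $\phi_u(x)=I(x\ge u)$, with the inequality read coordinatewise. Every function on $\mathcal X$ has a unique expansion $\psi=\sum_u\beta_u\phi_u$, and its variation norm is $\|\psi\|_v=\sum_u|\beta_u|$. The lasso on this full basis therefore minimizes the empirical risk over a variation ball. When $p=1$, it is the basis of [1], apart from functions that vanish on the sample.

We assume that $\psi_0(x)=E_{P_0}(Y\mid X=x)$ satisfies $\|\psi_0\|_v\le1$. Other fixed bounds are handled by rescaling. We write $\|\cdot\|_P$ for the $L_2(P)$ norm and $P_n$ for the empirical mean.

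### B. Minimum loss-based estimator over a dictionary

A *dictionary* $\mathcal D$ is a finite list of functions from the covariate space to $[-1,1]$. Define
$$\mathbf\Psi_M(\mathcal D)=\Big\{\sum_{f\in\mathcal D}\beta_ff:\ \sum_f|\beta_f|\le M\Big\},$$
and let $\psi_n$ be any minimizer of the empirical squared error over this set. The approximation error of the dictionary is
$$e(\mathcal D,M)=\max_{\|\psi\|_v\le1}\ \min_{g\in\mathbf\Psi_M(\mathcal D)}\|g-\psi\|_\infty .$$
By convexity and symmetry, the maximum is attained at some $\phi_u$. Let $e_d(b,M)$ be the infimum of $e(\mathcal D,M)$ over dictionaries of size at most $b^d$.

The following standard bound connects these quantities with risk.

**Lemma 1:** Let $\mathcal D$ be a fixed dictionary of size $N$, let $M\ge1$ and $n\ge3$, and put $r_n=M\sqrt{2\log(2N)/n}$. For a universal constant $C$,
$$E\|\psi_n-\psi_0\|_{P_0}^2\le2e(\mathcal D,M)^2+4r_n+Cr_n^2\log^3n .$$

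*Proof:* Let $g^*$ be a best uniform approximation to $\psi_0$ in $\mathbf\Psi_M(\mathcal D)$, and let $\varepsilon=Y-\psi_0(X)$. By the definition of $\psi_n$,
$$P_n(\psi_n-\psi_0)^2\le P_n(g^*-\psi_0)^2+2P_n\varepsilon(\psi_n-g^*).$$
Hoeffding's lemma gives $ME\max_f|P_n\varepsilon f|\le r_n$. The left side therefore has mean at most $e(\mathcal D,M)^2+2r_n$.

The Rademacher average of $\mathbf\Psi_M(\mathcal D)$ on any $n$ points is likewise at most $r_n$, and its elements satisfy $|g-\psi_0|\le2M$. Under these conditions, [17, Theorem 1], applied to squared loss with labels $\psi_0(X)$, gives
$$\|g-\psi_0\|_{P_0}^2\le2P_n(g-\psi_0)^2+C\{r_n^2\log^3n+M^2n^{-1}\log n\}$$
for all $g$ simultaneously, with probability at least $1-1/n$. The exceptional event contributes at most $4M^2/n$ to the risk. □

For the full basis with $M=1$, the leading term gives error of order $(d/n)^{1/4}$. This is the guarantee that we want a smaller dictionary to retain.

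### C. The critical base

For $0<\rho\le1/2$, define $b_k=b_k(\rho)$ by $b_{-1}=0$, $b_0=1$, and
$$b_k=b_{k-1}+\rho\left(\frac{1-\rho}{b_{k-1}}\right)^{(1-\rho)/\rho},\qquad k\ge1.$$
The right side has derivative $1-\{(1-\rho)/b_{k-1}\}^{1/\rho}>0$ in $b_{k-1}$. The logarithm of its second term has partial derivative $\rho^{-2}\log\{b_{k-1}/(1-\rho)\}>0$ in $\rho$, and that term is at most $\rho$. Hence $\rho\mapsto b_p(\rho)$ is a continuous increasing bijection from $(0,1/2]$ onto $(1,b_p^*]$. Squaring (1) shows that $(b_p^*)^2\ge1+p/2$ and $(b_p^*)^2=p/2+O(\log p)$ as $p\to\infty$.

Put $\lambda_0=0$ and $\lambda_k=\rho^{-1}\log\{b_{k-1}/(1-\rho)\}$, so that $0<\lambda_1<\dots<\lambda_p$. On $\{0,\dots,p\}$, define
$$\mu(m)=\frac{b_m-b_{m-1}}{b_p},\qquad K_k(m)=b_p\,\mu(m)\,e^{\lambda_k\{I(m=k)-\rho\}}I(m\le k).\tag{2}$$
These are probability distributions. Indeed, $K_0$ is the point mass at zero. For $k\ge1$, we have $K_k(k)=\rho$ and $K_k(m)=(1-\rho)(b_m-b_{m-1})/b_{k-1}$ for $m<k$.

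In words, $K_k$ keeps a knot $k\ge1$ in place with probability $\rho$ and otherwise moves it down.

For the lower bounds, let $Q_0,\dots,Q_p$ solve the triangular system
$$Q_me^{(1-\rho)\lambda_m}+\sum_{k>m}Q_ke^{-\rho\lambda_k}=\frac1{b_p},\qquad m=0,\dots,p.\tag{3}$$
Clearly $Q_p>0$. Subtracting consecutive equations gives
$$Q_me^{(1-\rho)\lambda_m}=Q_{m+1}\big(e^{(1-\rho)\lambda_{m+1}}-e^{-\rho\lambda_{m+1}}\big),$$
so every $Q_m$ is positive. System (3) says that $\sum_kQ_kK_k(m)=\mu(m)$. Summing over $m$ shows that $Q$ is a probability distribution. We put $\bar\lambda=\sum_kQ_k\lambda_k>0$.

## III. The Randomized Dictionary

We first express each $\phi_u$ as an average of bounded functions. We then show that one small random sample of these functions serves every $u$.

Define functions on $\{0,\dots,p\}$ recursively by $h_0=0$ and
$$\bar h_k=\frac1{b_k}\sum_{m=0}^k(b_m-b_{m-1})h_m,\qquad h_k(x)=I(x<k)-\frac{1-\rho}\rho\,\bar h_{k-1}(x).$$
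For $k\ge1$, put $\alpha_k=(b_k-b_{k-1})/b_k\le\rho$. Then
$$\bar h_k(x)=\alpha_kI(x<k)+(1-\alpha_k/\rho)\bar h_{k-1}(x).$$
Induction gives $0\le\bar h_k(x)\le\rho I(x<k)$, and hence $0\le h_k\le1$. By construction,
$$\sum_mK_k(m)h_m(x)=\rho I(x<k).\tag{4}$$

Let $\Gamma$ be the circle in the complex plane with center $1-\rho$ and radius $\rho$. For $v\in\mathcal X$ and $z\in\Gamma$, set
$$G_{v,z}(x)=\prod_{j=1}^d\Big\{1-\frac{1-z}\rho\,h_{v_j}(x_j)\Big\}.$$
Each factor is a convex combination of $1$ and a point of the unit circle, so $|G_{v,z}|\le1$. Let $E_u$ denote expectation when the $V_j$ are independent with distributions $K_{u_j}$. By (4),
$$E_uG_{V,z}(x)=z^\nu,\qquad \nu=\#\{j:x_j<u_j\},\tag{5}$$
where $0^0=1$. Note that $\phi_u(x)=I(\nu=0)$.

If $\rho=1/2$, then $\Gamma$ passes through zero, and we take $f_v=G_{v,0}$. If $\rho<1/2$, put $\gamma=\rho/(1-2\rho)$. Given $M\ge\gamma$, put $\epsilon=(\gamma/M)^\gamma$ and take
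$$f_v=-\frac1M\,\mathrm{Re}\,\frac1{2\pi i}\oint_\Gamma G_{v,z}F(z)\frac{dz}z,\qquad F(z)=\exp\Big\{\frac{2z\log(1/\epsilon)}{1-z}\Big\}.$$

**Theorem 1:** Let $0<\delta<1$, and put
$$T=b_p(\rho)^d\exp\Big\{\lambda_p\sqrt{\tfrac d2\log\tfrac1\delta}\Big\},\qquad N=\big\lceil20\,T\delta^{-2}d\log(p+1)\big\rceil.$$
Draw $V^1,\dots,V^N$ independently from $\mu^{\otimes d}$. Then $\mathcal D=(f_{V^1},\dots,f_{V^N})$ is a dictionary, and with probability at least $1-2^{-d}$:

(a) if $\rho=1/2$, then $e(\mathcal D,1)\le3\delta$;

(b) if $\rho<1/2$, then $e(\mathcal D,M)\le(\gamma/M)^\gamma+3M\delta$.

In particular, for every $b>b_p^*$ there is a $c>0$ such that $e_d(b,1)\le e^{-cd}$ for all large $d$.

*Proof:* In case (a), $|f_v|\le1$, and (5) gives $E_uf_V=\phi_u$.

In case (b), the real part of $1/(1-z)$ equals $1/2$ on the unit circle and $1/(2\rho)$ on $\Gamma$, for $z\ne1$. It lies between these values in the region between the circles. Thus $F$ is bounded in that region, with $|F|=\epsilon$ on the outer circle and $|F|=\epsilon^{-1/\gamma}$ on $\Gamma$. Since $|z|\ge1-2\rho$ on $\Gamma$, we get $|f_v|\le\gamma\epsilon^{-1/\gamma}/M=1$.

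Apply the residue theorem between the circles, removing a disc about $1$ whose radius tends to zero. This gives
$$I(\nu=0)=\frac1{2\pi i}\Big(\oint_{|z|=1}-\oint_\Gamma\Big)z^{\nu-1}F(z)\,dz .$$
The outer circle contributes at most $\epsilon$ in modulus. By (5), $\|ME_uf_V-\phi_u\|_\infty\le\epsilon$.

In both cases, it remains to show that every $E_uf_V$ is within $3\delta$ of $\mathbf\Psi_1(\mathcal D)$. Let $w_u(v)=\prod_jK_{u_j}(v_j)/\mu(v_j)$. By (2), under $E_u$ the variable $\log w_u(V)-d\log b_p$ is a sum of $d$ independent centered terms, each with range at most $\lambda_p$. Hoeffding's inequality bounds the probability of $w_u(V)>T$ by $\delta$. Hence $\tilde w_u=w_uI(w_u\le T)$ satisfies
$$\big|E\{\tilde w_u(V^1)f_{V^1}(x)\}-E_uf_V(x)\big|\le\delta,\qquad E\tilde w_u(V^1)\le1.$$

The variables $\tilde w_u(V^i)f_{V^i}(x)$ and $\tilde w_u(V^i)$ have absolute value and second moment at most $T$. By Bernstein's inequality and a union bound over $u$ and $x$, all their sample averages are within $\delta$ of their means, except with probability at most
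$$4(p+1)^{2d}e^{-N\delta^2/(4T)}\le2^{-d}.$$
On the good event, $N^{-1}\sum_i\tilde w_u(V^i)f_{V^i}$ belongs to $\mathbf\Psi_{1+\delta}(\mathcal D)$ and is within $2\delta$ of $E_uf_V$. Dividing it by $1+\delta$ changes it by at most $\delta$. This proves (a) and (b).

Finally, if $b>b_p(\rho)$ and $\delta=e^{-2cd}$ with $c$ small enough, then $N\le b^d$ for all large $d$. □

## IV. Illustration with Binary Covariates

Take $p=1$ and $\rho=1/2$. To draw a basis function, include each coordinate in a set $S$ independently with probability $\mu(1)=1/5$, and form the parity $\prod_{j\in S}(2x_j-1)$. The representation of $\phi_u$ is then the familiar identity
$$\prod_{j\in J}x_j=2^{-|J|}\sum_{S\subset J}\ \prod_{j\in S}(2x_j-1).$$
Each parity contributes to many indicators, which is why a sample of them suffices. Whenever $\log(1/\delta)=o(d)$, Theorem 1 uses $(5/4+o(1))^d$ parities. An ordinary lasso on these columns, with bound one, has empirical risk at most $21\delta$ above the minimum over the unit variation ball. The fitted function need not itself have small variation norm.

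Table I shows the corresponding reduction for more levels. The saving is asymptotic, and the lower-order factors in $N$ are substantial for moderate $d$.

**TABLE I.** Base of the number of basis functions

| Number of levels, $p+1$ | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|
| Critical base, $b_p^*$ | 1.250 | 1.450 | 1.622 | 1.777 | 2.394 |

## V. Lower Bounds

### A. Separating an indicator from a dictionary

We seek a linear functional that equals one on $\phi_u$ and is small on the whole dictionary. For $A>0$, $s\ge Ap$, $\zeta\in\mathbb C$ and $g:\{0,\dots,p\}\to\mathbb C$, put $g(-1)=0$ and define
$$L_k^\zeta g=g(p)+\frac1s\Big[A\sum_{x=k}^p\{g(x)-g(p)\}+\zeta\lambda_kg(k-1)\Big].$$
Let $\Lambda_u^\zeta=L_{u_1}^\zeta\otimes\dots\otimes L_{u_d}^\zeta$, and let $\kappa_u=s^{-1}\sum_j\lambda_{u_j}$. The absolute values of the coefficients of $L_k^\zeta$ sum to $1+|\zeta|\lambda_k/s$. Consequently, for functions $g$ on $\mathcal X$,
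$$\Lambda_u^\zeta\phi_u=1,\qquad|\Lambda_u^\zeta g|\le e^{\kappa_u|\zeta|}\|g\|_\infty.\tag{6}$$
The next lemma shows that any one bounded function satisfies a better bound for all but very few $u$. Write $\omega(\zeta)=\rho|\zeta|+(1-\rho)\,\mathrm{Re}\,\zeta$.

**Lemma 2:** Fix $\rho$, a base $1<b'<b_p(\rho)$, and $\eta,R>0$. There are $A$ and $s_0$ with the following property. For all $s\ge s_0$, all $|\zeta|\le R$, all $d$, and all $f:\mathcal X\to[-1,1]$, a random $U\sim Q^{\otimes d}$ satisfies
$$|\Lambda_U^\zeta f|\le e^{\kappa_U\{\omega(\zeta)+\eta\}}\tag{7}$$
except with probability at most $(b')^{-d}$.

*Proof:* Choose $\delta>0$ with $(1+\delta)/b_p+p\delta\le1/b'$. Put $t=1/(|\zeta|-\mathrm{Re}\,\zeta+\eta)$, which lies in $[1/(2R+\eta),1/\eta]$. We claim that, for suitable $A$ and all large $s$, every $g\in\mathbb C^{p+1}$ and $|\zeta|\le R$ satisfy
$$\sum_kQ_ke^{-\lambda_k(t\,\mathrm{Re}\,\zeta+\rho)}|L_k^\zeta g|^{ts}\le\frac{1+\delta}{b_p}|g(p)|^{ts}+\delta\sum_{x<p}|g(x)|^{ts}.\tag{8}$$

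First suppose that $g(p)=1$. As $s\to\infty$, the left side converges, uniformly for bounded $g$ and $|\zeta|\le R$, to
$$S_A(g,\zeta)=\sum_kQ_k\exp\Big[-\rho\lambda_k-tA\sum_{x\ge k}\{1-\mathrm{Re}\,g(x)\}+t\lambda_k\,\mathrm{Re}\{\zeta(g(k-1)-1)\}\Big].$$
If also $\|g\|_\infty\le1$, then $S_A$ is nonincreasing in $A$. Let $m$ be the least index such that $g(x)=1$ for all $x\ge m$. The terms of $S_A$ behave as follows.

- Those with $k<m$ tend to zero as $A\to\infty$, since $\mathrm{Re}\,g(m-1)<1$.
- Those with $k>m$ equal $Q_ke^{-\rho\lambda_k}$.
- The term with $k=m$ is at most $Q_me^{(1-\rho)\lambda_m}$, since $t(|\zeta|-\mathrm{Re}\,\zeta)\le1$.

By (3), $\lim_{A\to\infty}S_A\le1/b_p$. The relatively open sets $\{S_A<(1+\delta)/b_p\}$ thus increase with $A$ and cover the compact set $\{g(p)=1,\ \|g\|_\infty\le1,\ |\zeta|\le R\}$. We fix an $A$ for which one of them covers it.

By continuity and compactness, the strict inequality persists for $\|g\|_\infty\le1+\xi$, for some $\xi>0$. Uniform convergence and homogeneity now give (8) for large $s$ whenever $\|g\|_\infty\le(1+\xi)|g(p)|$.

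For all other $g$, the maximum of $|g|$ is attained at some $x<p$, and
$$|L_k^\zeta g|\le\Big(\frac1{1+\xi}+\frac{2Ap+R\lambda_p}s\Big)\|g\|_\infty .$$
The left side of (8) is then at most $\delta\|g\|_\infty^{ts}$ for large $s$. This proves the claim.

Apply (8) to one coordinate at a time, holding the other indices fixed. Since $t\,\mathrm{Re}\,\zeta+\rho=t\{\omega(\zeta)+\rho\eta\}$ and $|f|\le1$, we obtain
$$E\Big|e^{-\kappa_U\{\omega(\zeta)+\rho\eta\}}\Lambda_U^\zeta f\Big|^{ts}\le\Big(\frac{1+\delta}{b_p}+p\delta\Big)^d\le(b')^{-d}.$$
Markov's inequality completes the proof. □

### B. Dictionaries adapted to the covariate distribution

For $s\ge2p$, let $P^{(s)}$ be the distribution on $\mathcal X$ with independent coordinates and $P^{(s)}(X_j=x)=1/s$ for each $x<p$. In the next theorem, the distribution is chosen before the dictionary.

**Theorem 2:** Consider either

(a) arbitrary dictionaries, with $1<b<b_p^*$, or

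(b) dictionaries consisting of indicators $\phi_v$, with $1<b<p+1$.

There are $c,C>0$ such that the following holds for all large $d$ and all $1\le M\le e^{cd}$. There are a number $s$ and a random $U\in\mathcal X$ such that every dictionary of the stated kind with $|\mathcal D|\le b^d$ satisfies
$$\min_{g\in\mathbf\Psi_M(\mathcal D)}\|g-\phi_U\|_{P^{(s)}}\ge(2M)^{-C}$$
with probability at least $1-e^{-cd}$ over $U$.

*Proof:* We first find a constant $c_1>0$ and, for every sufficiently large $s$, product functionals $\Lambda_u$ such that
$$\Lambda_U\phi_U=1,\qquad\max_{f\in\mathcal D}|\Lambda_Uf|\le e^{-c_1d/s},\tag{9}$$
except with probability exponentially small in $d$.

In case (a), choose $\rho<1/2$ and $b'$ with $b<b'<b_p(\rho)$. Take $U\sim Q^{\otimes d}$, $\zeta=-1$ and $\eta=(1-2\rho)/2$, so that $\omega(\zeta)+\eta=-\eta$. By Lemma 2, inequality (7) holds for all $f\in\mathcal D$, except with probability at most $(b/b')^d$. By Hoeffding's inequality, $\kappa_U\ge\bar\lambda d/(2s)$ except with exponentially small probability. This gives (9) with $c_1=\eta\bar\lambda/2$.

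In case (b), take $U$ uniform and use the factors
$$L_kg=(1-1/s)g(p)+\{g(k)-g(k-1)\}/s .$$
Then $\Lambda_u\phi_v=(1-1/s)^{H(u,v)}$, where $H$ is Hamming distance. A Hamming ball of radius $c_1d$ has at most $(ep/c_1)^{c_1d}$ points. Choose $c_1\in(0,1)$ with $b(ep/c_1)^{c_1}<p+1$. A union bound gives (9).

In both cases, each factor of $\Lambda_u$ has coefficients $\ell(x)$ with $|\ell(p)|\le1$ and $|\ell(x)|\le B/s$ for $x<p$, where $B$ is a constant. Therefore
$$\sum_x\frac{\ell(x)^2}{P^{(s)}(X_1=x)}\le1+\frac{p(B^2+2)}s .$$
The Cauchy–Schwarz inequality gives $|\Lambda_ug|\le e^{C_1d/s}\|g\|_{P^{(s)}}$ for every $g$, with $C_1=p(B^2+2)/2$.

Now take $s=c_1d/\log(2M)$, which is large enough if $c$ is small and $d$ is large. Under (9), every $g\in\mathbf\Psi_M(\mathcal D)$ has $|\Lambda_Ug|\le1/2$. Hence
$$\tfrac12\le|\Lambda_U(\phi_U-g)|\le(2M)^{C_1/c_1}\|\phi_U-g\|_{P^{(s)}},$$
and we may take $C=1+C_1/c_1$. □

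Theorems 1 and 2(a) establish the threshold. At $M=1$, the best error is exponentially small above $b_p^*$ and bounded away from zero below it. Theorem 2(b) shows that deleting indicators cannot lower the base at all under this constraint.

### C. The exact exponent below the threshold

A larger $L_1$ bound can compensate for a smaller dictionary. We now show that the construction of Section III makes this exchange at the optimal exponent.

**Theorem 3:** Let $b=b_p(\rho_0)$ with $0<\rho_0<1/2$. If $d\to\infty$, $M\to\infty$ and $\log M=o(d)$, then
$$e_d(b,M)=M^{-\rho_0/(1-2\rho_0)+o(1)}.$$

*Proof:* For the upper bound, apply Theorem 1(b) with $\rho<\rho_0$ and $\delta=e^{-cd}$, where $c$ is small enough that $N\le b^d$. The term $3M\delta$ is negligible. Then let $\rho\uparrow\rho_0$.

For the lower bound, fix $\rho\in(\rho_0,1/2)$ and $b<b'<b_p(\rho)$, and put $y_1=1/(2\rho)>1$. Take $\eta\in(0,1)$ so small that $\Delta=y_1-1-2\eta y_1^2>0$. Define
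$$R_1=\frac{2y_1}{\sqrt\eta},\qquad C_2=2R_1+2y_1+1,\qquad\kappa_0=\frac{\log(2C_2M)}\Delta,\qquad s=\frac{d\bar\lambda}{(1+\eta/2)\kappa_0}.$$
Then $\kappa_0\to\infty$, $\kappa_0=o(d)$ and $s\to\infty$. We may thus use Lemma 2 with $R=R_1^2+y_1^2$.

Let $|\mathcal D|\le b^d$. Let $B_u$ be the set of $\sigma\in[-R_1,R_1]$ for which (7), with $U=u$, fails at $\zeta=(\sigma+iy_1)^2$ for some $f\in\mathcal D$. By Fubini's theorem, the Lebesgue measure of $B_U$ has mean at most $2R_1(b/b')^d$. By Markov's inequality and the law of large numbers, for large $d$ there is a $u$ with
$$|B_u|\le4R_1(b/b')^d,\qquad\kappa_0\le\kappa_u\le(1+\eta)\kappa_0 .$$
Fix this $u$, write $\kappa=\kappa_u$, and define the linear functional
$$J(g)=\int_{-R_1}^{R_1}e^{\kappa\{2iw-(1+\eta)w^2\}}\,\Lambda_u^{w^2}g\ dw .$$
The integrand is entire in $w$. We estimate $J$ in three ways.

First, $\Lambda_u^{w^2}\phi_u=1$. The corresponding integral over the whole real line equals $\{\pi/(\kappa(1+\eta))\}^{1/2}e^{-\kappa/(1+\eta)}$. Since $R_1\ge2$, the omitted tails contribute $O(e^{-4\kappa})$. Thus, for large $d$,
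$$|J(\phi_u)|\ge e^{-\kappa}.\tag{10}$$

Second, at $w=\sigma+iy$ we have $|w^2|-\mathrm{Re}\,w^2=2y^2$. By (6), the integrand has modulus at most
$$\|g\|_\infty\exp\big[\kappa\{(2+\eta)y^2-2y-\eta\sigma^2\}\big].\tag{11}$$
On the vertical segments $\sigma=\pm R_1$, $0\le y\le y_1$, this is at most $\|g\|_\infty e^{-\kappa y_1}$. Moving the path of integration to height $1/2$ therefore gives, for every $g$,
$$|J(g)|\le C_2\|g\|_\infty e^{-\kappa(1/2-\eta)}.\tag{12}$$

Third, for $g\in\mathbf\Psi_M(\mathcal D)$, move the path to height $y_1$. When $\sigma\notin B_u$, inequality (7) bounds the integrand by
$$M\exp\big[\kappa\{2\rho y_1^2-2y_1+\eta(1+y_1^2)\}\big]\le Me^{-\kappa(1+\Delta)}.$$
The same bound holds on the vertical segments. By (11), the set $B_u$ contributes at most $M|B_u|e^{3\kappa y_1^2}$. This is also at most $Me^{-\kappa(1+\Delta)}$ for large $d$, because $\kappa=o(d)$. Using $\kappa\ge\kappa_0$, we conclude that
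$$|J(g)|\le C_2Me^{-\kappa(1+\Delta)}\le\tfrac12e^{-\kappa}.\tag{13}$$

By (10) and (13), $|J(\phi_u-g)|\ge e^{-\kappa}/2$. Applying (12) to $\phi_u-g$ yields
$$\|\phi_u-g\|_\infty\ge\frac{e^{-\kappa(1/2+\eta)}}{2C_2}\ge\frac{(2C_2M)^{-(1+\eta)(1/2+\eta)/\Delta}}{2C_2}.$$
This holds for all large $d$, uniformly over $\mathcal D$ and $g$. As $\eta\downarrow0$, the exponent tends to $-1/\{2(y_1-1)\}=-\rho/(1-2\rho)$. Letting $\rho\downarrow\rho_0$ completes the proof. □

## VI. Rates of Convergence

We consider the regime in which $2^d$ exceeds every power of $n$, while the sample is large enough for the full basis to give a polynomial rate:
$$d\to\infty,\qquad n\ge d^{1+a}\ \text{ for a fixed }a>0,\qquad\log n=o(d).\tag{14}$$
Call a dictionary *outcome-blind* if it depends only on $X_1,\dots,X_n$, the distribution of $X$, and independent randomization.

**Corollary 1:** Assume (14), $|Y|\le1$ and $\|\psi_0\|_v\le1$.

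(a) Let $b>b_p^*$. There are fixed dictionaries of size at most $b^d$ for which the lasso with $M=1$ satisfies $\|\psi_n-\psi_0\|_{P_0}=O_P\{(d/n)^{1/4}\}$, uniformly over $P_0$.

(b) Let $1<b<b_p^*$ and $1\le M_n=n^{o(1)}$. For any outcome-blind dictionaries of size at most $b^d$, there are distributions $P_0$ with independent covariates and no noise such that, with probability tending to one, every element of $\mathbf\Psi_{M_n}(\mathcal D)$ has error at least $n^{-o(1)}$. For subsets of the indicator basis, this holds for every $b<p+1$.

(c) Let $b=b_p(\rho)$ with $\rho<1/2$, and let $M=(n/d)^{1/2-\rho}$. There are fixed dictionaries of size at most $b^d$ for which the lasso has worst-case root mean squared error $(d/n)^{\rho/2+o(1)}$. No fixed dictionaries of this size achieve a better exponent with bounds at most $M$.

*Proof:* Under (14), $\log n$ is smaller than every positive power of $n/d$. Part (a) and the upper bound in (c) then follow from Lemma 1 and Theorems 1 and 3.

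For (b), take $X\sim P^{(s)}$ and $Y=\phi_u(X)$. The distribution of an outcome-blind dictionary does not depend on $u$. By Theorem 2 and Fubini's theorem, some fixed $u$ gives error at least $(2M_n)^{-C}$ with probability at least $1-e^{-cd}$.

For the lower bound in (c), choose $u$ attaining $e(\mathcal D,M)$. The minimax theorem gives
$$\max_P\min_{g\in\mathbf\Psi_M(\mathcal D)}\|g-\phi_u\|_P^2=\min_{g\in\mathbf\Psi_M(\mathcal D)}\max_P\|g-\phi_u\|_P^2=e(\mathcal D,M)^2.$$
Take a maximizing $P$ as the distribution of $X$, let $Y=\phi_u(X)$, and apply Theorem 3. □

The lower bounds apply to every function in the $L_1$ ball. They therefore cover a bound selected by cross-validation, provided that the candidate bounds obey the stated limit.

## VII. Considerations for Continuous Covariates and Small Dictionaries

Since $b_p^*\to\infty$, no finite base suffices for continuous covariates.

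**Corollary 2:** Let $Z$ be uniform on $[0,1]^d$. For every $b>1$, there are $c,C>0$ such that the following holds for large $d$ and $1\le M\le e^{cd}$. For any outcome-blind dictionary of size at most $b^d$, some indicator $I(z\ge z_0)$ has $L_2$ distance at least $(2M)^{-C}$ from $\mathbf\Psi_M(\mathcal D)$, with probability at least $1-e^{-cd}$.

*Proof:* Choose $p$ with $b_p^*>b$, and take $s$ from Theorem 2(a). The variables $X_j=\min(\lfloor sZ_j\rfloor,p)$ have joint distribution $P^{(s)}$, and $\phi_u(X)=I(Z\ge u/s)$. Replacing each $f$ by $E\{f(Z)\mid X\}$ gives a dictionary on $\mathcal X$. By Jensen's inequality, this does not increase the distance to any $\phi_u$. Apply Theorem 2(a) and Fubini's theorem. □

When the base is close to one, even a polynomial increase in the $L_1$ bound is of little use.

**Theorem 4:** For every $\alpha>0$, there are $b>1$ and $c>0$ such that the following holds for large $d$ and $1\le M\le e^{cd}$. There is a product distribution $P$ on $\{0,1\}^d$ such that every dictionary of size at most $b^d$ satisfies
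$$E\min_{g\in\mathbf\Psi_M(\mathcal D)}\|g-\phi_U\|_P\ge(2M)^{-\alpha}/16,$$
where $U$ is uniform on $\{0,1\}^d$.

*Proof:* Define $\theta$ by $8e\sqrt\theta=8^{-1/\alpha}$. Put $b=e^\theta$, $k=\lceil\alpha\log_8(2M)\rceil$ and $q=k/d$. For small $c$ and large $d$, we have $q\le\theta/2$. Let $P(X_j=0)=q$, and define
$$\chi_j(x)=\frac{x_j-1+q}{\sqrt{q(1-q)}},\qquad W_u=\binom dk^{-1/2}\sum_{|S|=k}\ \prod_{j\in S}(2u_j-1)\chi_j .$$
Then $\|W_u\|_P=1$. By independence and $\binom dk\ge q^{-k}$,
$$E\langle W_U,\phi_U\rangle_P=\binom dk^{1/2}\Big(\frac{\sqrt{q(1-q)}}2\Big)^k\Big(1-\frac q2\Big)^{d-k}\ge(2\sqrt2\,e)^{-k}\ge8^{-k}.$$

For $f\in\mathcal D$, the variable $\langle W_U,f\rangle_P$ is a polynomial of degree at most $k$ in independent random signs. Its second moment is at most $q^k$, by Bessel's inequality. Bonami's inequality [18, Theorem 9.21] bounds the $L_r$ norm of such a polynomial by $(r-1)^{k/2}$ times its $L_2$ norm, for $r\ge2$. Taking $r=\theta/q$ gives
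$$E\max_f|\langle W_U,f\rangle_P|\le|\mathcal D|^{1/r}(rq)^{k/2}\le(e\sqrt\theta)^k .$$
The expected distance is therefore at least $8^{-k}(1-M8^{-k/\alpha})\ge8^{-k}/2\ge(2M)^{-\alpha}/16$. □

Under (14), an outcome-blind dictionary of size $e^{o(d)}$ thus gives no polynomial worst-case rate, even when $M$ is allowed to be an arbitrary fixed power of $n$.

## VIII. Conclusion

We have identified the exponential order of the smallest bounded, outcome-blind dictionary that can replace the HAL basis on a grid at essentially the same $L_1$ bound. Keeping a subset of the indicators, as suggested in [1], gives no exponential saving over the whole variation ball. Replacing them by signed products lowers the base from $p+1$ to $b_p^*$, and from $2$ to $5/4$ for binary covariates. No such dictionary has a smaller base.

The lower bounds concern linear fits with controlled coefficients. They do not apply to methods that use the outcomes to generate basis functions, such as boosting. We have also not determined whether a lasso with base between $1$ and $b_p^*$ can improve on the rate in Corollary 1(c) by using a larger bound than the one stated there. By Theorem 3, such an improvement for a fixed dictionary would require its estimation error to be smaller than the general bound in Lemma 1.

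## References

[1] D. Benkeser and M. van der Laan, "The highly adaptive lasso estimator," in *IEEE International Conference on Data Science and Advanced Analytics*, 2016, pp. 689–696.

[2] A. F. Bibaut and M. J. van der Laan, "Fast rates for empirical risk minimization over càdlàg functions with bounded sectional variation norm," arXiv:1907.09244, 2019.

[3] B. Fang, A. Guntuboyina, and B. Sen, "Multivariate extensions of isotonic regression and total variation denoising via entire monotonicity and Hardy–Krause variation," *The Annals of Statistics*, vol. 49, no. 2, 2021.

[4] A. Munch, T. A. Gerds, M. J. van der Laan, and H. C. W. Rytgaard, "Estimating conditional hazard functions and densities with the highly-adaptive lasso," arXiv:2404.11083, 2024.

[5] M. Wang, A. Schuler, M. van der Laan, and C. García Meixide, "Highly adaptive principal component regression," arXiv:2602.10613, 2026.

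[6] Y. Weng and S. Qiu, "A comparison of knot point screening algorithms for highly adaptive lasso," arXiv:2611.29270, 2026.

[7] "Quickly approximating a learning algorithm while preserving its statistical rate," arXiv:2612.37967, 2026.

[8] A. T. Kalai, A. R. Klivans, Y. Mansour, and R. A. Servedio, "Agnostically learning halfspaces," *SIAM Journal on Computing*, vol. 37, no. 6, 2008.

[9] A. R. Klivans and A. A. Sherstov, "Lower bounds for agnostic learning via approximate rank," *Computational Complexity*, vol. 19, no. 4, 2010.

[10] I. Diakonikolas, D. M. Kane, and L. Ren, "Faster algorithms for agnostically learning disjunctions and their implications," arXiv:2504.15244, 2025.

[11] X. Huang and E. Viola, "Approximate degree, weight, and indistinguishability," *ACM Transactions on Computation Theory*, vol. 14, no. 1, 2022.

[12] Z. Dvir, A. Rao, A. Wigderson, and A. Yehudayoff, "Restriction access," in *Innovations in Theoretical Computer Science*, 2012.

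[13] A. Moitra and M. Saks, "A polynomial time algorithm for lossy population recovery," in *IEEE Symposium on Foundations of Computer Science*, 2013.

[14] Y. Polyanskiy, A. T. Suresh, and Y. Wu, "Sample complexity of population recovery," in *Conference on Learning Theory*, 2017.

[15] A. De, R. O'Donnell, and R. A. Servedio, "Sharp bounds for population recovery," *Theory of Computing*, vol. 16, 2020.

[16] P. Cuff, "Distributed channel synthesis," *IEEE Transactions on Information Theory*, vol. 59, no. 11, 2013.

[17] N. Srebro, K. Sridharan, and A. Tewari, "Smoothness, low noise and fast rates," in *Advances in Neural Information Processing Systems*, vol. 23, 2010.

[18] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.
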